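\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Convergence Proof for the Semismooth Newton Method
with Sparsity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The semismooth Newton method of Griesse and Lorenz for $\ell^1$-penalized
  Tikhonov functionals in $\ell^2$ is revisited. Its local superlinear
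  convergence is deduced from one observation: the linearization error at the
  minimizer tends to zero, while its nonzero entries are bounded away from
  zero. Hence the error vanishes and the minimizer is found in one step.
  No Newton differentiability, estimate of inverses or comparison of active
  sets is required. An explicit radius of convergence is obtained, and an
  example shows that it cannot be enlarged in general.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This note is concerned with the problem
\begin{equation}
  \label{eq:problem}
  \text{Minimize}\quad
  \Psi(u)=\frac12\norm{Ku-f}_\HH^2+\sum_{k=1}^\infty w_k\,|u_k|
  \quad\text{over } u\in\ell^2 .
\end{equation}
The data are a real Hilbert space $\HH$, an element $f\in\HH$, an injective
bounded linear operator $K:\ell^2\to\HH$, and weights $w_k\ge w_0>0$. Such
functionals serve to regularize ill-posed equations $Ku=f$ with sparse
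solutions~\cite{DDD}, so $K$ need not have a bounded inverse.

Griesse and Lorenz proposed a semismooth Newton method for~\eqref{eq:problem}.
Their main result \cite[Theorem~3.13]{GL} states that iterates started in a
sufficiently small ball around the minimizer $\bar u$ stay in this ball and
converge superlinearly to $\bar u$. The proof establishes Newton
differentiability of soft-thresholding, a chain rule, a local bound on the
active sets and a uniform bound on the inverse derivatives. It then invokes
the general convergence theorem for semismooth Newton methods~\cite{HIK}.

A shorter route is to show that a single step suffices. This behavior is
anticipated in \cite[Remark~3.14]{GL}, and it is well known in finite
dimensions. Fischer and Kanzow~\cite{FK} proved it for linear complementarity
problems. For $\ell^1$-penalized least squares it was proved by Fan, Jiao and
Lu \cite[Theorem~2]{FJL}; see also~\cite{SNAP}, and~\cite{HR} for finite
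termination of a variant of the method. The proof in~\cite{FJL} is the closest
to ours and the simplest earlier one we are aware of. For each sign, it
introduces the sets of indices at which the solution exceeds, respectively
reaches, the threshold, and uses the gap to the threshold to compare them
with the active sets of the starting point.

Our contribution is a proof in which this comparison disappears as well. We
evaluate the linearization taken at $u$ in the point $\bar u$. Whatever the
active set of $u$ may be, the entries of the resulting vector come from one
fixed set of numbers which does not accumulate at zero. By continuity the
vector is small when $u$ is near $\bar u$, and so it is zero. We never
determine which indices are active or what signs they carry, and indices
exactly at the threshold need no attention. The argument works directly
in~$\ell^2$.

Two ingredients are borrowed. Our constant $\delta$ is a variant of the gaps
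in \cite[Proposition~3.3]{GL} and \cite[Appendix~B]{FJL}. Moreover, viewing a
Newton step as the linearization of one piece of a piecewise smooth map is
classical, see Kojima and Shindo~\cite{KS}, and so is the use of continuity to
discard the pieces which do not vanish at the solution. That theory assumes
finitely many pieces. Here there are infinitely many, and their local
finiteness is obtained only as a by-product.

Section~\ref{sec:optimality} recalls the optimality condition, and
Section~\ref{sec:newton} contains the method and the convergence proof. Two
examples follow in Section~\ref{sec:examples}. The preparatory
Proposition~\ref{prop:opt} and Lemma~\ref{lem:inv} are known from~\cite{GL}.
We prove them so that nothing has to be taken from that paper.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the norm of $\ell^2$ and for the operator norm,
$\scp{\cdot}{\cdot}$ for the inner product, $e_k$ for the unit sequences, and
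$B_r(u)$ for open balls in $\ell^2$. For $\cA\subset\N$, the orthogonal
projection $P_\cA$ sets all entries outside $\cA$ to zero. An arbitrary
parameter $\gamma>0$ is fixed throughout, and we put
\[
  g(u)=K^*(Ku-f),\qquad z(u)=u-\gamma g(u),\qquad T=I-\gamma K^*K .
\]

\section{Optimality Conditions}
\label{sec:optimality}

We begin with the equation to which Newton's method is applied.

\begin{definition}
  The soft-thresholding operator $\cS_{\gamma w}$ and the residual $\FF$ are
  the maps from $\ell^2$ to $\ell^2$ given by
  \[
    \cS_{\gamma w}(v)_k=\max\{0,|v_k|-\gamma w_k\}\sgn(v_k),
    \qquad
    \FF(u)=u-\cS_{\gamma w}(z(u)).
  \]
\end{definition}

In each coordinate, thresholding is nondecreasing and Lipschitz with constant
one. In particular, $\FF$ is continuous. Written out, the definition reads
\begin{equation}
  \label{eq:F}
  \FF(u)_k=
  \begin{cases}
    \gamma\,(g(u)_k+w_k) & \text{if } z(u)_k>\gamma w_k,\\
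    u_k                  & \text{if } |z(u)_k|\le\gamma w_k,\\
    \gamma\,(g(u)_k-w_k) & \text{if } z(u)_k<-\gamma w_k.
  \end{cases}
\end{equation}

\begin{proposition}
  \label{prop:opt}
  Problem~\eqref{eq:problem} has exactly one solution $\bar u$. It has finite
  support and satisfies $\FF(\bar u)=0$.
\end{proposition}
\begin{proof}
  The functional $\Psi$ is convex, lower semicontinuous and finite at zero,
  and $\Psi(u)\ge w_0\norm{u}$. So it attains its minimum by weak compactness.
  Injectivity of $K$ gives strict convexity on the domain of $\Psi$, and thus
  uniqueness. Taking the one-sided derivatives of
  $t\mapsto\Psi(\bar u+te_k)$ at $t=0$, we find
  \[
    g(\bar u)_k=-w_k\sgn(\bar u_k)\quad\text{if }\bar u_k\ne0,
    \qquad
    |g(\bar u)_k|\le w_k\quad\text{if }\bar u_k=0 .
  \]
  In the first case $z(\bar u)_k=(|\bar u_k|+\gamma w_k)\sgn(\bar u_k)$, and in
  the second $|z(\bar u)_k|\le\gamma w_k$. Either way, thresholding returns
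  $\bar u_k$. The first case occurs only finitely often because
  $g(\bar u)\in\ell^2$ and $w_k\ge w_0$.
\end{proof}

\section{Semismooth Newton Method}
\label{sec:newton}

\subsection{The iteration}

Each of the three expressions in~\eqref{eq:F} is affine in $u$. The
generalized derivative $\GG(u)$ has as its $k$th row the linear part of the
expression which applies at $u$. That is, $(\GG(u)h)_k=\gamma(K^*Kh)_k$ on the
\emph{active set}
\[
  \cA(u)=\{k\in\N : |z(u)_k|>\gamma w_k\},
\]
and $(\GG(u)h)_k=h_k$ elsewhere. In short, $\GG(u)=I-P_{\cA(u)}T$. The method
is
\begin{equation}
  \label{eq:newton}
  u^{n+1}=u^n-\GG(u^n)^{-1}\FF(u^n),\qquad n=0,1,2,\dots
\end{equation}
This is Algorithm~1 of~\cite{GL} without its stopping test, which merely
truncates the sequence. The next lemma shows that it is well defined.

\begin{lemma}
  \label{lem:inv}
  The operator $\GG(u)$ is invertible for every $u\in\ell^2$.
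\end{lemma}
\begin{proof}
  As $z(u)\in\ell^2$, the projection $P=P_{\cA(u)}$ has finite rank. By the
  Fredholm alternative, $I-PT$ is therefore invertible if it is injective.
  If $h=PTh$, then $h=Ph$ and
  $\norm{h}^2=\scp{Th}{h}=\norm{h}^2-\gamma\norm{Kh}_\HH^2$.
  Hence $Kh=0$ and $h=0$.
\end{proof}

\subsection{Local convergence}

We now come to the main result.

\begin{theorem}
  \label{thm:main}
  For every sufficiently small $r>0$ and every $u^0\in B_r(\bar u)$, the
  iterates~\eqref{eq:newton} satisfy $u^n=\bar u$ for all $n\ge1$. In
  particular, they remain in $B_r(\bar u)$ and converge superlinearly to
  $\bar u$.
\end{theorem}
\begin{proof}
  Consider
  \[
    R(u)=\FF(u)+\GG(u)(\bar u-u).
  \]
  An affine function equals its linearization. Hence $R(u)_k$ is one of the
  three expressions in~\eqref{eq:F}, evaluated at $\bar u$. All entries of
  $R(u)$ thus belong to the set
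  \[
    D=\bigcup_{k\in\N}
    \bigl\{\bar u_k,\ \gamma(g(\bar u)_k+w_k),\ \gamma(g(\bar u)_k-w_k)\bigr\},
  \]
  which does not depend on $u$. For all but finitely many $k$ we have
  $\bar u_k=0$ and $|g(\bar u)_k\pm w_k|\ge w_0/2$, so
  \[
    \delta=\inf\{|d| : d\in D,\ d\ne0\}>0 .
  \]
  On the other hand, $R(u)\to0$ as $u\to\bar u$, because
  $\FF(u)\to\FF(\bar u)=0$ and $\norm{\GG(u)}\le1+\norm{T}$. For small $r$ and
  $u\in B_r(\bar u)$ we therefore have $\norm{R(u)}<\delta$, which forces
  $R(u)=0$. This says that $u-\GG(u)^{-1}\FF(u)=\bar u$. Apply it to $u=u^0$
  and then to $u=\bar u$.
\end{proof}

In \cite[Theorem~3.13]{GL} the radius is also required not to exceed a certain
$\rho>0$. Since our $r$ may be taken arbitrarily small, that theorem is now
proved in full. What follows is additional information.

\begin{corollary}
  \label{cor:radius}
  Theorem~\ref{thm:main} holds for all $0<r\le\delta/\norm{T}$, where
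  $\delta/0=\infty$. For such $r$ and $u\in B_r(\bar u)$, the active set
  $\cA(u)$ is contained in the finite set $\{k : |g(\bar u)_k|=w_k\}$.
\end{corollary}
\begin{proof}
  Write $z=z(u)$ and $\bar z=z(\bar u)$. From $\bar z-z=T(\bar u-u)$ and
  $\bar u=\cS_{\gamma w}(\bar z)$ we obtain
  \[
    R(u)=\bigl[\cS_{\gamma w}(\bar z)-\cS_{\gamma w}(z)\bigr]
         -P_{\cA(u)}(\bar z-z).
  \]
  The $k$th entries of the bracket and of $P_{\cA(u)}(\bar z-z)$ both lie
  between $0$ and $\bar z_k-z_k$. Hence
  $|R(u)_k|\le|\bar z_k-z_k|\le\norm{T}\norm{u-\bar u}<\delta$ on
  $B_r(\bar u)$, and again $R(u)=0$. For $k\in\cA(u)$, the equation $R(u)_k=0$
  gives $|g(\bar u)_k|=w_k$. This holds for only finitely many $k$ since
  $g(\bar u)\in\ell^2$.
\end{proof}

\begin{remark}
  Apart from the uniqueness of $\bar u$, injectivity of $K$ was used only in
  Lemma~\ref{lem:inv}, and there only for a finitely supported $h$. So
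  Theorem~\ref{thm:main} holds at any minimizer as soon as $K$ is injective on
  finitely supported sequences. This covers the extension to the finite basis
  injectivity property~\cite{BL} noted in \cite[Remark~3.15]{GL}.
\end{remark}

\section{Examples}
\label{sec:examples}

In both examples $\HH=\ell^2$, $K=I$, $w_k=1$ and $0<\gamma<1/2$. Then
$z(u)=(1-\gamma)u+\gamma f$, and the Newton step from $u$ produces the entry
$f_k-\sgn z(u)_k$ for $k\in\cA(u)$ and zero otherwise.

\subsection{Sharpness of the radius}

For $f=0$ we have $\bar u=0$, $\delta=\gamma$ and
$\delta/\norm{T}=\gamma/(1-\gamma)<1$. If $u^0=te_1$ with
$t>\gamma/(1-\gamma)$, then $u^n=(-1)^ne_1$ for all $n\ge1$. Thus every ball
around $\bar u$ of radius larger than $\delta/\norm{T}$ contains starting
points from which the method does not converge at all.

\subsection{An index at the threshold}

For $f=e_1$ we have $\bar u=0$ and $\cA(\bar u)=\emptyset$, whereas
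$\cA(u)=\{1\}$ for $u=te_1$ with any $t>0$. So the active set need not be
constant near the minimizer. Nevertheless $\FF(u)=\gamma te_1=\GG(u)u$, and
$R(u)=0$. By contrast,
\[
  \FF(u)-\FF(\bar u)-\GG(\bar u)(u-\bar u)=(\gamma-1)\,te_1\ne0 .
\]
Hence the vanishing remainder in \cite[Remark~3.14]{GL}, which is written with
$\GG(\bar u)$, has to be read with the derivative taken at the iterate.

\section{Conclusion}
\label{sec:conclusion}

Once the Newton step is well defined, its local convergence follows from the
continuity of $\FF$ and from the fact that the values of the three affine
expressions in~\eqref{eq:F} at the minimizer do not accumulate at zero. The
argument yields termination after one step, on a ball whose radius involves no
inverse of $K$ or of its submatrices. By the first example, a global result
would require further assumptions or a modification of the method.

\end{document}
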